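# A sharp M/G/1 backlog bound for independent stationary flows with burstiness constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Burstiness constraints; Constrained Markov decision processes; Statistical multiplexing; Stochastic ordering

## Abstract

A (σ, ρ)-burstiness constraint restricts every sample path of a controlled flow. We ask what several such hard constraints guarantee, with high probability, for the sum of the flows. Consider finitely many independent stationary constrained flows that share a constant-rate link with an unlimited buffer and positive spare capacity. We prove that the backlog is stochastically smaller than the workload of the M/G/1 queue in which each flow is replaced by a Poisson stream of maximal bursts. This comparison had previously been obtained in many-source limits. We deduce it from a stronger closed-form bound, which retains only the largest term of each flow in the Pollaczek–Khinchine formula. Both bounds hold at every link of a stable fluid network in which flows merge but never split. The M/G/1 bound cannot be improved uniformly in the number of flows. We apply it to independent Markov decision processes with nonnegative consumption, hard burstiness constraints and widely staggered random starting times. For a given load and maximal burst, we find the exact worst-case probability that they violate an aggregate burstiness constraint.

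## 1. Introduction

A sequence $(d_t)$ of nonnegative amounts meets a $(\sigma,\rho)$-*burstiness constraint* when no window of $k$ consecutive slots holds more than $\sigma+k\rho$:

$$\sum_{j=t-k}^{t-1} d_j\le \sigma+k\rho\qquad\text{for all } t \text{ and all } k\ge1. \tag{1}$$

Golan & Shimkin (2023) impose this requirement, with probability one, on a running cost of a Markov decision process (MDP). They solve the resulting problem by adding a burstiness variable to the state. Among the issues they leave open are the exponential growth of the state space with the number of constraints, and the treatment of *soft* constraints, which need only hold with high probability.

We study a setting where these two issues meet. Several independent controllers draw on one resource. Each obeys its own hard constraint, and is otherwise free to use any policy. Which soft constraint does their total consumption obey?

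The burstiness variable of the total is the backlog of a queue fed by all the flows. Our question is therefore the statistical multiplexing problem for the regulated flows of Cruz (1991). Its difficulty is that a regulated flow may have arbitrary memory and may shape its bursts in any way. Kesidis & Konstantopoulos (2000a) found the worst case for one flow. Bounds for several flows were given by Kesidis & Konstantopoulos (2000b), Chang, Chiu, & Song (2001) and Vojnović & Le Boudec (2003). They apply concentration inequalities, either after dividing the capacity among the flows or together with a union bound over windows. Tabatabaee, Bouillard, & Le Boudec (2023) treat the special case of periodic flows.

A second line of work asks whether regulated traffic is *better than Poisson*. Massoulié & Busson (2000) compared aggregates of regulated flows with compound Poisson traffic. Guillemin, Likhanov, Mazumdar, & Rosenberg (2002) gave a bound on the mean delay. Guillemin, Likhanov, Mazumdar, Rosenberg, & Ying (2003) and Ying, Guillemin, Mazumdar, & Rosenberg (2008) compared the backlog distribution with that of an M/G/1 queue as the number of sources grows. These two papers are the closest to ours. The related *negligible jitter conjecture* asserts that the Poisson comparison survives passage through a network (Bonald, Proutière, & Roberts, 2001). To our knowledge, the comparison of backlog distributions for a fixed number of arbitrary regulated flows has remained open, even at one link.

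We prove this comparison in a stronger form. Suppose that $N$ independent stationary flows, with maximal bursts $b_i$ and rates $\rho_i$, share a link of capacity $c$. Suppose that $\delta=c-\sum_i\rho_i>0$. Then the backlog $Q$ satisfies

$$Q\ \le_{\rm st}\ \sum_{i=1}^N b_i\Big(1-\frac{\delta E_i}{\rho_iE_0}\Big)^{+}\ \le_{\rm st}\ W. \tag{2}$$

Here $E_0,\dots,E_N$ are independent unit exponential variables, and $W$ is the workload of the same link when bursts of size $b_i$ arrive in Poisson streams of rates $\rho_i/b_i$. The relation $X\le_{\rm st}X'$ means that $P(X>x)\le P(X'>x)$ for all $x$. For slotted flows satisfying (1), one takes $b_i=\sigma_i+\rho_i$.

Our results are the following.

1. For independent stationary regulated flows, (2) holds at every link of a merging fluid network whose links have positive spare capacity (Theorem 7). This establishes a fluid version of the negligible jitter property for such networks.
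2. At a single link, the first inequality in (2) is attained at each given level when $N=1$. For every $N$ it is asymptotically exact at the top of the range. The bound $W$ is the best possible uniformly in $N$ (Theorem 9).
3. For independent MDPs with nonnegative consumption and randomly staggered starts, (2) applies to all feasible policies, up to an explicit factor that tends to one as the staggering widens. In that limit, the worst violation probability for a given load and maximal burst is exactly an M/D/1 tail (Theorem 11).

The proof gives each flow its own clock. It also lets each flow shrink its fluctuations, while the allowance it gives up is charged permanently to the buffer. Rate conservation along one clock then compares the overflow probabilities of these modified systems. The resulting inequalities can be solved explicitly.

Section 2 sets up the model, and Section 3 constructs the modified systems. Sections 4 and 5 prove the upper bound and its sharpness. Section 6 returns to MDPs, Section 7 gives numerical illustrations, and Section 8 lists what remains open.

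## 2. Model and problem formulation

We work in continuous time. Slotted flows are embedded in this model in Section 6.

### 2.1. Flows and links

A *flow* is a random, locally finite, nonnegative measure $A$ on $\mathbb R$. It is *stationary* if its law is invariant under time shifts.

**Definition 1.** Let $b,\rho>0$. A flow is $(b,\rho)$-*regulated* if, with probability 1, $A(s,t]\le b+\rho(t-s)$ for all $s\le t$.

When such a flow feeds a link of capacity $c>\rho$, the backlog and the output are

$$Q(t)=\sup_{s\ge0}\{A(t-s,t]-cs\},\qquad D(s,t]=A(s,t]+Q(s)-Q(t). \tag{3}$$

Separating the windows in $Q(t)$ that begin before and after time $s$ gives

$$D(s,t]=\min\Big\{c(t-s),\ \inf_{s\le r\le t}\big(Q(s)+A(s,r]+c(t-r)\big)\Big\}. \tag{4}$$

Thus $D$ is a flow, and taking $r=t$ shows that it is again $(b,\rho)$-regulated. By (3) and (4), increasing the measure $A$ can only increase $Q$ and the measure $D$.

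A *merging network* is a finite tree of links, directed towards its root. Each external flow enters at one link, and the entire output of each non-root link enters its parent. The *spare capacity* $\delta_\ell$ of link $\ell$ is its capacity minus the sum of the rate parameters of the external flows that traverse it. A single link is the basic example.

**Assumption 1.** The external flows $A_1,\dots,A_N$ are independent and stationary, $A_i$ is $(b_i,\rho_i)$-regulated, and every link has positive spare capacity.

The flows need not be ergodic, and their mean rates may be below $\rho_i$. The backlog of a link depends only on the subtree that feeds it, so it suffices to study the root. We write $c$ for its capacity and $Q=Q(0)$ for its backlog, and put

$$\bar\rho=\sum_i\rho_i,\qquad \bar b=\sum_i b_i,\qquad \delta=c-\bar\rho .$$

The problem is to bound the *overflow probability* $P(Q>x)$, $x\ge0$, using these parameters alone.

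### 2.2. The comparison variables

Let $K$, $(I_j)_{j\ge1}$ and $(U_j)_{j\ge1}$ be mutually independent, with

$$P(K=k)=\frac{\delta}{c}\Big(\frac{\bar\rho}{c}\Big)^k\ \ (k\ge0),\qquad P(I_j=i)=\frac{\rho_i}{\bar\rho},\qquad U_j\sim\text{Uniform}[0,1].$$

With the convention $\max\emptyset=0$, define

$$W=\sum_{j=1}^K b_{I_j}U_j,\qquad Z=\sum_{i=1}^N b_iM_i,\qquad M_i=\max\{U_j: j\le K,\ I_j=i\}. \tag{5}$$

By the Pollaczek–Khinchine formula (Asmussen, 2003), $W$ has the law of the backlog (3) when atoms of size $b_i$ arrive in independent Poisson streams of rates $\rho_i/b_i$. The variable $Z$ retains only the largest term of each flow.

We write $W_u$ for $W$ when all $b_i=1$ and $\bar\rho/c=u$. This is the M/D/1 workload, whose distribution is given by Erlang's formula:

$$P(W_u\le z)=(1-u)\sum_{k=0}^{\lfloor z\rfloor}\frac{(u(k-z))^k}{k!}\,e^{u(z-k)},\qquad z\ge0. \tag{6}$$

**Lemma 1** (Properties of $Z$).

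(i) *$Z\le\min\{W,\bar b\}$.*

(ii) *$Z$ has the law of the middle expression in (2).*

(iii) *If $0<\eta\le\min_i b_i$, then*

$$P(Z>\bar b-\eta)=\prod_{i=1}^N\frac{\rho_i\eta}{\rho_i\eta+b_i\delta}. \tag{7}$$

**Proof.** (i) This is immediate from (5).

(ii) Attach the marks $(I_j,U_j)$ to the points of a Poisson process of rate $\bar\rho$. The number of points before the independent time $E_0/\delta$ has the law of $K$. Given $E_0$, the $M_i$ are then independent, and

$$P(M_i\le m\mid E_0)=\exp\big(-\rho_i(1-m)E_0/\delta\big),\qquad 0\le m\le1 .$$

The variables $(1-\delta E_i/(\rho_iE_0))^+$ have the same conditional joint law.

(iii) By (ii), the event in question may be written as $\sum_i b_i\min\{1,\delta E_i/(\rho_iE_0)\}<\eta$. Since $\eta\le\min_i b_i$, this is equivalent to $E_0>\sum_i b_i\delta E_i/(\rho_i\eta)$. Integrating over $E_0$ and then over each $E_i$ gives (7). □

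## 3. Burstiness variables and the scaled model

We first bound the backlog by a function of the burstiness variables of the individual flows. We then embed that function in a family indexed by one scale factor and one time shift per flow.

### 3.1. The burstiness variables

The continuous-time counterpart of the variable used by Golan & Shimkin (2023) is

$$y_i(t)=\sup_{s\ge0}\{A_i(t-s,t]-\rho_is\}.$$

For $s\le t$, this definition gives

$$A_i(s,t]-\rho_i(t-s)\le y_i(t)-y_i(s)\le A_i(s,t]. \tag{8}$$

Under Assumption 1, the processes $y_i$ are therefore independent, stationary and right-continuous, and they satisfy

$$0\le y_i(t)\le b_i,\qquad y_i(t+h)\ge y_i(t)-\rho_ih\quad(h\ge0). \tag{9}$$

We call any family $y=(y_1,\dots,y_N)$ with these properties *admissible*.

Let $\mathcal L$ be the set of non-root links, and let $\mathcal L_i\subset\mathcal L$ consist of those traversed by flow $i$. For bounded functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R$, define

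$$\begin{aligned}
G(\varphi)&=\inf_{s\in[0,\infty)^{\mathcal L}}\Big\{\sum_{i=1}^N\varphi_i\Big(-\sum_{\ell\in\mathcal L_i}s_\ell\Big)+\sum_{\ell\in\mathcal L}\delta_\ell s_\ell\Big\},\\
F(\varphi)&=\inf_{s\ge0}\big\{G(\varphi(\cdot-s))+\delta s\big\}.
\end{aligned} \tag{10}$$

For a single link, $G(\varphi)=\sum_i\varphi_i(0)$. For right-continuous arguments the infima may be restricted to rationals, so $G(y)$ and $F(y)$ are measurable.

Clearly $F\le G$. Each $\varphi_i$ appears exactly once in the expression being minimized. Hence, for real constants $a_i$,

$$\varphi_i\ge\psi_i+a_i\ \text{ for all } i\quad\Longrightarrow\quad G(\varphi)\ge G(\psi)+\sum_i a_i, \tag{11}$$

with equality if $\varphi_i=\psi_i+a_i$ for all $i$. The same holds for $F$.

**Lemma 2** (Backlog representation). *Under Assumption 1, $Q\le G(y)-F(y)$.*

**Proof.** Define

$$\hat A_i(s,t]=\rho_i(t-s)+y_i(t)-y_i(s). \tag{12}$$

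By (8) and (9), this is a $(b_i,\rho_i)$-regulated flow that dominates $A_i$. Applying the monotonicity of (3) and (4) from the leaves to the root, we see that replacing every $A_i$ by $\hat A_i$ can only increase $Q$. We compute the backlog after this replacement.

Suppose that the input to link $\ell$ has the form $\varrho(t-s)+w(t)-w(s)$, where $w$ is bounded and $\varrho$ is the total rate parameter at that link. Put

$$\tilde w(t)=\inf_{s\ge0}\{w(t-s)+\delta_\ell s\}.$$

By (3), the backlog is $w(t)-\tilde w(t)$, and the output is $\varrho(t-s)+\tilde w(t)-\tilde w(s)$.

By induction, every link has an input of this form. Its function $w$ is the sum of the functions $\tilde w$ of its children and the variables $y_i$ of the flows that enter there. Infima belonging to different children involve different variables, so they combine into one infimum. At the root we obtain $w(t)=G(y(\cdot+t))$ and $\tilde w(0)=F(y)$. □

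**Lemma 3** (Smoothing). *For every admissible $y$ there are admissible families $y^{(n)}$, each having Lipschitz paths with a deterministic constant, such that $G(y^{(n)})\to G(y)$ and $F(y^{(n)})\to F(y)$ almost surely.*

**Proof.** Let $y_i^{(n)}(t)=n\int_0^{1/n}y_i(t+r)\,dr$. This family is admissible, and $y_i^{(n)}$ has Lipschitz constant $nb_i$.

Right-continuity gives $y_i^{(n)}(t)\to y_i(t)$ for every $t$. Since $G$ is an infimum of finite sums of point evaluations, $\limsup_n G(y^{(n)})\le G(y)$. By (9), $y_i^{(n)}\ge y_i-\rho_i/n$, so (11) gives $G(y^{(n)})\ge G(y)-\bar\rho/n$. The same two arguments apply to $F$. □

### 3.2. The scaled model

Fix an admissible family whose paths are Lipschitz with a deterministic constant. For $\lambda\in[0,1]^N$ and $\tau\in\mathbb R^N$, let

$$y_i^{\lambda,\tau}(t)=\lambda_i\,y_i(t+\tau_i),\qquad \beta(\lambda)=\sum_i(1-\lambda_i)b_i,$$

and define

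$$g(\lambda,\tau)=G(y^{\lambda,\tau})+\beta(\lambda),\qquad f(\lambda,\tau)=F(y^{\lambda,\tau}),\qquad q=g-f. \tag{13}$$

Thus $q$ is the backlog produced by the scaled and shifted flows, plus the allowance $\beta(\lambda)$ that they have given up. Write $e_i$ for the $i$th unit vector and $\mathbf 1=(1,\dots,1)$. The quantity we need to bound is $q(\mathbf 1,0)=G(y)-F(y)$.

**Lemma 4** (Properties of the scaled model).

(i) *The functions $f$ and $g$ are bounded and Lipschitz in $(\lambda,\tau)$, with deterministic constants. Their joint law is invariant under all translations of $\tau\in\mathbb R^N$.*

(ii) *In each $\lambda_i$, the function $f$ is nondecreasing, while $g$ and $q$ are nonincreasing.*

(iii) *For $h\ge0$, $f(\lambda,\tau+he_i)\ge f(\lambda,\tau)-\lambda_i\rho_ih$. The same holds for $g$.*

(iv) *If $q(\lambda,0)>\beta(\lambda)$, then $f(\lambda,h\mathbf 1)=f(\lambda,0)+\delta h$ for all sufficiently small $h>0$.*

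**Proof.** (i) By (11), $F$ and $G$ are Lipschitz in the supremum norm, which gives the first claim. The $y_i$ are independent and stationary, so shifting them by different amounts leaves their joint law unchanged.

(ii) The claim for $f$ follows from $y_i\ge0$. By (11), $g$ is the value of $G$ at the functions $\lambda_iy_i(\cdot+\tau_i)+(1-\lambda_i)b_i$. These are nonincreasing in $\lambda_i$, because $y_i\le b_i$.

(iii) Combine (9) and (11).

(iv) We have

$$f(\lambda,h\mathbf 1)=\inf_{s\ge0}\{G(y^{\lambda,(h-s)\mathbf 1})+\delta s\}.$$

The infimum over $s\ge h$ equals $f(\lambda,0)+\delta h$. The infimum over $0\le s\le h$ tends to $G(y^{\lambda,0})$ as $h\downarrow0$. By hypothesis, this limit is strictly larger than $f(\lambda,0)$. □

The independence of the flows enters the proof of the upper bound only through part (i).

## 4. Overflow analysis: Upper bound

Fix $x\ge0$, and consider the overflow probabilities of the scaled model,

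$$p(\lambda)=P\big(q(\lambda,0)>x\big).$$

We derive one inequality for each flow and then add them. Below, $\partial_i$ denotes differentiation in $\tau_i$, and $\lambda^{i,\mu}$ is the vector $\lambda$ with its $i$th entry replaced by $\mu$.

### 4.1. A single-flow inequality

We use the following elementary form of the rate conservation principle; see Miyazawa (1994) for a survey of such laws.

**Lemma 5** (Rate conservation). *Let $H$ be a stationary random field on $\mathbb R^N$ that is bounded and Lipschitz, with deterministic constants. Then $H$ is almost surely differentiable at $0$, and $E[\partial_iH(0)]=0$ for every $i$.*

**Proof.** By Rademacher's theorem, each path is differentiable at almost every point. By Fubini's theorem, there is a deterministic point at which $H$ is almost surely differentiable. Stationarity transfers this property to $0$. The quotients $(H(he_i)-H(0))/h$ are uniformly bounded and have mean zero, so dominated convergence gives the second claim. □

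The next proposition is the main step. It takes the place of the property that Poisson arrivals see time averages.

**Proposition 6** (Single-flow inequality). *For every $\lambda\in[0,1]^N$ and every $i$,*

$$E\big[\partial_if(\lambda,0)\,;\ q(\lambda,0)>x\big]\ \le\ \rho_i\int_0^{\lambda_i}\big(p(\lambda^{i,\mu})-p(\lambda)\big)\,d\mu. \tag{14}$$

**Proof.** Abbreviate $f(\lambda^{i,\mu},\tau)$ to $f_\mu(\tau)$, and define $g_\mu$ and $q_\mu$ likewise. Consider

$$H(\tau)=\max_{0\le\mu\le\lambda_i}\ \min\{g_\mu(\tau)-x,\ f_\mu(\tau)\}.$$

By Lemma 4(i), both $H$ and $f(\lambda,\cdot)$ satisfy the hypotheses of Lemma 5. We work on the almost sure event that both are differentiable at $0$, and distinguish two cases.

*Case 1: $q(\lambda,0)>x$.* By continuity, $q(\lambda,\tau)>x$ for $\tau$ near $0$. For these $\tau$, the choice $\mu=\lambda_i$ gives the value $f(\lambda,\tau)$. Any other choice gives at most $f_\mu(\tau)\le f(\lambda,\tau)$. Hence $H=f(\lambda,\cdot)$ near $0$, and

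$$\partial_iH(0)=\partial_if(\lambda,0).$$

*Case 2: $q(\lambda,0)\le x$.* The function $\mu\mapsto q_\mu(0)$ is continuous and nonincreasing. Let

$$\mu^*=\min\{\mu\in[0,\lambda_i]:q_\mu(0)\le x\}=\int_0^{\lambda_i}\mathbb I\{q_\mu(0)>x\}\,d\mu .$$

We claim that $\mu^*$ attains the maximum in $H(0)$. Since $q_{\mu^*}(0)\le x$, the value at $\mu^*$ is $g_{\mu^*}(0)-x$.

- If $\mu>\mu^*$, the value at $\mu$ is at most $g_\mu(0)-x\le g_{\mu^*}(0)-x$.
- If $\mu<\mu^*$, then $\mu^*>0$, and continuity gives $q_{\mu^*}(0)=x$. The value at $\mu$ is at most $f_\mu(0)\le f_{\mu^*}(0)=g_{\mu^*}(0)-x$.

This proves the claim. Using the same $\mu^*$ at $\tau=he_i$, Lemma 4(iii) gives $H(he_i)\ge H(0)-\mu^*\rho_ih$ for $h>0$. Therefore

$$\partial_iH(0)\ge-\rho_i\mu^*.$$

Combining the two cases with Lemma 5, we obtain

$$0=E[\partial_iH(0)]\ge E\big[\partial_if(\lambda,0);\,q(\lambda,0)>x\big]-\rho_i\,E\big[\mu^*;\,q(\lambda,0)\le x\big].$$

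By Fubini's theorem, the last expectation is $\int_0^{\lambda_i}P\big(q_\mu(0)>x\ge q(\lambda,0)\big)\,d\mu$. Since $q_\mu(0)\ge q(\lambda,0)$, the integrand equals $p(\lambda^{i,\mu})-p(\lambda)$. □

### 4.2. Stochastic domination

**Theorem 7** (Better than Poisson). *Let independent stationary $(b_i,\rho_i)$-regulated flows feed a merging network whose links have positive spare capacity. Then the backlog at the root satisfies*

$$P(Q>x)\le P(Z>x)\le P(W>x)\qquad\text{for all }x\ge0 .$$

*The same holds at every other link, with $Z$ and $W$ formed from the capacity of that link and the original parameters of the flows that traverse it.*

**Proof.** First consider a Lipschitz admissible family, as in Section 3.2. We claim that, for all $\lambda$,

$$c\,p(\lambda)\le\delta\,\mathbb I\{\beta(\lambda)>x\}+\sum_{i=1}^N\rho_i\int_0^1p\big(\lambda^{i,\min\{\mu,\lambda_i\}}\big)\,d\mu. \tag{15}$$

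If $\beta(\lambda)>x$, this follows from $c=\delta+\bar\rho$, the bound $p\le1$, and the fact that $p$ is nonincreasing.

Suppose that $\beta(\lambda)\le x$. On the event $q(\lambda,0)>x$, Lemma 4(iv) applies. Since $f(\lambda,\cdot)$ is almost surely differentiable at $0$, we have $\sum_i\partial_if(\lambda,0)=\delta$ almost surely on this event. Summing (14) over $i$ gives

$$\delta\,p(\lambda)\le\sum_i\rho_i\int_0^{1}\Big(p\big(\lambda^{i,\min\{\mu,\lambda_i\}}\big)-p(\lambda)\Big)\,d\mu .$$

Adding $\bar\rho\,p(\lambda)$ to both sides proves (15).

We now iterate this inequality, using the variables of Section 2.2. Let $\Lambda^0=\mathbf 1$. Obtain $\Lambda^k$ from $\Lambda^{k-1}$ by replacing entry $I_k$ with the minimum of that entry and $1-U_k$. By (5), $\beta(\Lambda^K)=Z$. Inequality (15) gives

$$E\,p(\Lambda^k)\le\frac\delta c\,P\big(\beta(\Lambda^k)>x\big)+\frac{\bar\rho}{c}\,E\,p(\Lambda^{k+1}).$$

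Since $\bar\rho<c$ and $p\le1$, repeated substitution yields

$$P\big(G(y)-F(y)>x\big)=p(\mathbf 1)\le\sum_{k\ge0}\frac\delta c\Big(\frac{\bar\rho}c\Big)^kP\big(\beta(\Lambda^k)>x\big)=P(Z>x).$$

For general flows, apply this bound to the smoothed families of Lemma 3. Lemma 2 and Fatou's lemma give

$$P(Q>x)\le\liminf_nP\big(G(y^{(n)})-F(y^{(n)})>x\big)\le P(Z>x).$$

The second inequality of the theorem is Lemma 1(i). Finally, every link is the root of the subtree that feeds it. □

**Corollary 8** (Explicit bounds). *Under Assumption 1, the following hold.*

(i) *The mean backlog satisfies*

$$E[Q]\le\sum_ib_i\Big(1-\frac{\delta}{\rho_i}\ln\Big(1+\frac{\rho_i}{\delta}\Big)\Big)\le\frac1{2\delta}\sum_ib_i\rho_i .$$

(ii) *$P(Q>x)\le P(W>x)\le e^{-\theta x}$ for every $\theta>0$ such that*

$$\sum_i\rho_i\,\frac{e^{\theta b_i}-1}{\theta b_i}\le c. \tag{16}$$

(iii) *If $b_i\le b$ for all $i$ and $\bar\rho/c\le u<1$, then $Q\le_{\rm st}W\le_{\rm st}bW_u$.*

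**Proof.** (i) The two bounds are $E[Z]$ and $E[W]$. To compute the first, integrate $P(M_i>m)=\rho_i(1-m)/(\delta+\rho_i(1-m))$ over $[0,1]$.

(ii) Write $W=\sup_{s\ge0}X_s$, where $X_s$ is the compound Poisson input over a window of length $s$, minus $cs$. Condition (16) makes $e^{\theta X_s}$ a supermartingale. The maximal inequality then gives the claim, which is Lundberg's bound.

(iii) In (5), $K$ is stochastically increasing in $\bar\rho/c$, and each summand of $W$ is at most $bU_j$. □

## 5. Overflow analysis: Sharpness

Consider a single link. For given $c$ and $(b_i,\rho_i)_{i\le N}$ with $\delta>0$, let $P^*(x)$ be the supremum of $P(Q>x)$ over all flows satisfying Assumption 1. Part (i) below recovers the single-flow worst case of Kesidis & Konstantopoulos (2000a) for the present constraint. Part (iii) rests on the classical Poisson limit for superpositions.

**Theorem 9** (Sharpness).

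(i) *If $N=1$, then $P^*(x)=P(Z>x)$ for all $x\ge0$.*

(ii) *For every $N$ and $0<\eta\le\min_ib_i$,*

$$\prod_i\frac{\rho_i\eta}{2\rho_i\eta+b_i\delta}\le P^*(\bar b-\eta)\le\prod_i\frac{\rho_i\eta}{\rho_i\eta+b_i\delta}.$$

*In particular, $P^*(x)/P(Z>x)\to1$ as $x\uparrow\bar b$.*

(iii) *Replace each pair $(b_i,\rho_i)$ by $n$ copies of $(b_i,\rho_i/n)$, and denote the resulting supremum by $P_n^*(x)$. Then, for every $x\ge0$,*

$$\sup_nP_n^*(x)=\lim_{n\to\infty}P_n^*(x)=P(W>x).$$

**Proof.** The upper bounds follow from Theorem 7 and (7). For (iii), note that the replacement does not change the law of $W$.

For the lower bounds, take right-continuous periodic functions $y_i$ that satisfy (9), and give them independent uniform phases. The flows (12) then satisfy Assumption 1, and

$$Q=\sup_{s\ge0}\Big\{\sum_i\big(y_i(0)-y_i(-s)\big)-\delta s\Big\}.$$

(i) Both sides vanish when $x\ge b_1$. Otherwise put $\Delta=(b_1-x)/\delta$. Let $y_1$ jump from $0$ to $b_1$, stay there for time $\Delta$, decrease to $0$ at rate $\rho_1$, and repeat. Whenever the latest jump is less than $\Delta$ old, $Q>b_1-\delta\Delta=x$. This event has probability $\Delta/(\Delta+b_1/\rho_1)$, which equals (7).

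(ii) Put $\Delta=\eta/\delta$. Use the same pattern for each flow, with an additional rest of length $\Delta$ at level $0$ before each jump. Suppose that every flow has a jump in $(-\Delta,0]$. Choose $s<\Delta$ such that $-s$ precedes all these jumps. Then $y_i(-s)=0$ and $y_i(0)=b_i$ for every $i$, so $Q>\bar b-\eta$. This event has probability $\prod_i\Delta/(2\Delta+b_i/\rho_i)$.

(iii) Let each copy of flow $i$ send an atom of size $b_i$ with period $nb_i/\rho_i$. Fix $L>0$. For large $n$, the number of type-$i$ atoms in $(-L,0]$ is binomial with parameters $n$ and $L\rho_i/(nb_i)$, and their positions are independent and uniform. The input on this interval therefore converges in total variation to the Poisson input. With $X_s$ as in the proof of Corollary 8,

$$\liminf_nP_n^*(x)\ge P\Big(\sup_{s\le L}X_s>x\Big).$$

Letting $L\to\infty$ completes the proof. □

**Remark 1.** The bound $Z$ is not tight for all parameters. For example, take identical flows and let $N\to\infty$ with $b_i$, $\rho_i$ and $\delta$ fixed. Then $E[Z]$ grows linearly in $N$. Applying Hoeffding's inequality to the centered sums $\sum_i(y_i(0)-y_i(-s))$, over a grid of window lengths, gives the better order $\sqrt{N\log N}$ in this regime.

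## 6. Soft constraints for Markov decision processes

Consider $N$ finite MDPs that evolve independently. MDP $i$ has a reward function and a consumption function $d_i(s,a)\ge0$. Its policy may be randomized and may depend on its own entire history. We require only that the policy be *feasible*: its consumption satisfies (1) with probability one, for parameters $\sigma_i\ge0$ and $\rho_i>0$. Throughout this section, $b_i=\sigma_i+\rho_i$ and $\delta=c-\bar\rho>0$.

Let $d^i_t$ be the consumption of MDP $i$ in slot $t$, taken to be zero before it starts. The aggregate burstiness variable is

$$Y_t=\max_{k\ge0}\ \sum_{j=t-k}^{t-1}\Big(\sum_id^i_j-c\Big).$$

Thus $Y_t\le x$ exactly when the total consumption meets the $(x,c)$ bound in every window that ends at slot $t-1$.

**Definition 2.** The system meets the *soft $(x,c,\varepsilon)$-burstiness constraint* if $P(Y_t>x)\le\varepsilon$ for all $t$.

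This is the virtual-backlog formulation of stochastic network calculus (Jiang & Liu, 2008).

### 6.1. From hard to soft constraints

**Lemma 10** (Stationary sequences). *If the nonnegative sequences $(d^i_t)_{t\in\mathbb Z}$ are independent and stationary, and satisfy their $(\sigma_i,\rho_i)$-constraints, then $Y_t\le_{\rm st}Z$.*

**Proof.** Take independent uniform variables $V_i$ on $(0,1)$, independent of the sequences. Let $A_i$ place mass $d^i_j$ at time $j+V_i$, for each $j\in\mathbb Z$. These flows are independent and stationary in continuous time.

An interval $(s,t]$ that contains $k\ge1$ of the points $j+V_i$ has length at least $k-1$. Its mass is therefore at most $\sigma_i+k\rho_i\le b_i+\rho_i(t-s)$. Moreover, $A_i(-k,0]=\sum_{j=-k}^{-1}d^i_j$, so $Y_0\le Q$ for a single link of capacity $c$. Now apply Theorem 7. □

Independence of the MDPs alone does not suffice, since identical periodic controllers that start together will always burst together. We therefore start MDP $i$ at a time $\xi_i$, chosen independently and uniformly from $\{0,\dots,T-1\}$. Put

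$$m=\Big\lceil\sum_i\sigma_i/\delta\Big\rceil,\qquad n_i=\lceil\sigma_i/\rho_i\rceil,\qquad \kappa_T=\prod_i\Big(1+\frac{m+n_i}{T}\Big).$$

For a fixed system, $\kappa_T\to1$ as $T\to\infty$.

**Theorem 11** (Worst-case violation probability). *Consider independent MDPs with nonnegative consumption, feasible policies and staggered starts, as above.*

(i) *For all $t$, all $T\ge1$ and all $x\ge0$,*

$$P(Y_t>x)\le\kappa_T\,P(Z>x).$$

(ii) *Fix $b>0$, $u\in(0,1)$ and $x\ge0$. Then*

$$\sup\ \limsup_{T\to\infty}\ \sup_tP(Y_t>x)=P(bW_u>x).$$

*The outer supremum ranges over all $N$, all $c$, and all such MDPs and policies with $\sigma_i+\rho_i\le b$ and $\bar\rho\le uc$.*

**Proof.** (i) A window of length $k>m$ contributes at most $\sum_i\sigma_i-\delta k<0$. Hence $Y_t$ is determined by the last $m$ slots.

Let $\hat d^i_j$ be the consumption of MDP $i$ at time $j$ on its own clock, with $\hat d^i_j=0$ for $j<0$. Thus $d^i_j=\hat d^i_{j-\xi_i}$. Take the block

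$$(\hat d^i_j:\ t-m-T\le j\le t-1),$$

append $n_i$ zeros, and repeat the result periodically in both directions.

Started from zero at the beginning of a block, the burstiness variable stays at most $\sigma_i$ throughout the block. It then returns to zero during the appended slots. The periodic sequence therefore satisfies the $(\sigma_i,\rho_i)$-constraint. After independent uniform shifts over their periods $T+m+n_i$, these $N$ sequences satisfy the hypotheses of Lemma 10. Let $\tilde Y_0$ be their aggregate burstiness variable.

For sequence $i$, consider the $T$ shifts that put the entry with index $t-1-\xi$ in slot $-1$, for $\xi=0,\dots,T-1$. All $N$ shifts are of this kind with probability $1/\kappa_T$. Conditionally on this event, $\tilde Y_0$ has the law of $Y_t$. Hence

$$\kappa_T^{-1}P(Y_t>x)\le P(\tilde Y_0>x)\le P(Z>x).$$

(ii) The upper bound follows from (i), Lemma 1(i) and Corollary 8(iii).

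For the lower bound, take $N$ copies of a deterministic cycle of $N^2$ states, which consumes $b$ in one state and nothing in the others. It is feasible for $\rho_i=b/N^2$ and $\sigma_i=b-\rho_i$. Set $c=b/(uN)$, so that $\bar\rho=uc$.

Let $T$ be a multiple of $N^2$, and let $t\ge T+N^2$. The ages at time $t$ of the latest bursts of the $N$ MDPs are then independent and uniform on $\{1,\dots,N^2\}$. Write them in increasing order as $Na_1\le\dots\le Na_N$. The window of length $Na_j$ contains at least $j$ bursts, so

$$Y_t\ge b\max_{j\le N}(j-a_j/u).$$

For fixed $k$, as $N\to\infty$, the vector $(a_1,\dots,a_k)$ converges in law to the first $k$ points $(\Gamma_1,\dots,\Gamma_k)$ of a unit Poisson process. Also, $W_u$ has the law of $\sup_{j\ge0}(j-\Gamma_j/u)$, with $\Gamma_0=0$. Letting $N\to\infty$ and then $k\to\infty$ gives $\liminf_NP(Y_t>x)\ge P(bW_u>x)$. □

### 6.2. Constrained optimization

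Theorem 11 allows a soft constraint to be enforced without forming the product MDP. Given $x>0$ and $\varepsilon\in(0,1)$, set $\theta=x^{-1}\ln(1/\varepsilon)$.

For each MDP, fix a finite menu of feasible pairs $(\sigma,\rho)$. Let $J_i(\sigma,\rho)$ be its optimal discounted reward under that single hard constraint, measured from its own starting time. For grid-valued data, the algorithm of Golan & Shimkin (2023) computes this value and an optimal policy.

Now choose one pair per MDP to maximize $\sum_iJ_i(\sigma_i,\rho_i)$ subject to (16). This is a multiple-choice knapsack problem, whose weights are the M/G/1 effective bandwidths of Kelly (1991). Condition (16) implies $\bar\rho<c$. By Theorem 11(i) and Corollary 8(ii), the selected policies meet the soft $(x,c,\kappa_T\varepsilon)$-constraint.

Each dynamic program in this procedure involves one MDP and one burstiness variable. We do not claim that the result is optimal among centralized policies.

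## 7. An illustrative example

### 7.1. Many controllers

Take load $u=0.8$ and $\varepsilon=10^{-6}$. The positive root $\theta^*$ of $u(e^\theta-1)=\theta$ lies between $0.430$ and $0.431$. The M/D/1 input has unit jumps, so the standard two-sided Lundberg estimate gives

$$e^{-\theta^*(z+1)}\le P(W_u>z)\le e^{-\theta^*z}.$$

By Theorem 11, an aggregate allowance of $33b$ suffices for any number of controllers and any feasible policies, once the starts are staggered widely enough. An allowance of $31b$ fails for some systems. In comparison, a guarantee with probability one can require an allowance close to $Nb$.

### 7.2. Three flows

Take three continuous-time flows with $b_i=\rho_i=1$, a link of capacity $c=10$, and $x=2.5$. By (6), the M/D/1 bound is about $3.0\times10^{-3}$. Theorem 9(ii) gives

$$2.44\times10^{-4}\approx16^{-3}\le P^*(2.5)\le15^{-3}\approx2.96\times10^{-4}.$$

Here $Z$ improves on the Poisson bound by a factor of about ten, and exceeds the true worst case by less than 22%.

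## 8. Conclusion

At any link of a merging fluid network with positive spare capacities, independent stationary regulated flows produce a backlog that is stochastically smaller than the one produced by Poisson streams of maximal bursts. The bound is exact as a worst case over the number of flows. For independent MDPs with nonnegative consumption and widely staggered starts, it identifies the soft aggregate constraint that is implied by hard local constraints with a given load and maximal burst.

Several questions remain. We have not determined the exact worst case for fixed $N\ge2$ and general parameters. Our buffers are unlimited, and we do not know whether Poisson input also maximizes the loss rate of a finite buffer. Finally, the proof relies on (11), which need not hold when flows split or are forwarded as whole packets. Such networks are not covered.
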